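# Cross-Examining Counterfactuals: Auditing an Untruthful Data Scientist with Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation claims to be the cheapest change that flips a prediction, and its provider may have reasons to misreport it. Checking this claim by sampling around the input takes exponentially many queries in the dimension. We show that it can instead be checked by confronting the provider with its own answers. For **any** classifier and any log-concave population, our auditor certifies that all but an $\epsilon$ fraction of inputs receive a Euclidean counterfactual within a factor $1+\alpha$ of the closest, up to an unavoidable change of the model on $\epsilon$ mass. It uses $\tilde O(1/(\epsilon\alpha))$ queries, with only polylogarithmic dependence on the dimension $d$. It never accuses a truthful provider, and every accusation comes with an explicit proof. The dependence on $\epsilon$ is optimal up to logarithms, and an auditor that sees only the reported distances needs $\Omega(d)$ queries.

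## 1 Introduction

Machine learning models decide who receives loans, jobs and treatment, and their owners are increasingly asked to explain these decisions. A counterfactual explanation tells a person the smallest change that would have reversed the outcome. Explanations are also meant to help external auditors. Both uses require the explanations to be correct, although they come from the party under scrutiny.

Yadav, Moshkovitz and Chaudhuri [1] formalized auditing with explanations. In their framework a data scientist holds a hidden model and answers each query with a label and an explanation. Counterfactuals are the most useful explanations they study. Their guarantees, however, need a truthful data scientist and a simple hypothesis class. They also consider a data scientist who returns correct labels and false explanations. One extra query shows whether a counterfactual flips the label. They leave open how to verify efficiently that it is the *closest* such point.

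We solve this problem for log-concave populations, with no assumption on the model. A single counterfactual cannot be verified, but an explainer can. If two people have the same label, the counterfactual given to one is also available to the other. We prove that an explainer which overcharges a noticeable part of the population must contradict itself in this way, and that a short binary search finds the contradiction.

Our contributions are as follows.

- We give an auditor for the closeness of counterfactuals of arbitrary classifiers. It has perfect completeness, outputs a witness, and uses $\tilde O(1/(\epsilon\alpha))$ queries for the Euclidean distance.
- For every $\ell_p$ distance with $1<p<\infty$, the same auditor uses $\tilde O(d^{|1/2-1/p|}/(\epsilon\alpha))$ queries.
- We prove that $\Omega(1/\epsilon)$ queries are necessary, and that seeing the counterfactual points is exponentially more useful than seeing their distances.
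- We deduce that the robustness of any model can be audited using explanations that are not trusted.

## 2 Preliminaries

The data scientist (DS) holds a model $h:\mathbb R^d\to\{-1,1\}$ and an explainer $e:\mathbb R^d\to\mathbb R^d$. Both are arbitrary Borel functions, fixed before the audit. At each time step the auditor picks $x\in\mathbb R^d$ and receives $h(x)$ and $e(x)$. Eventually it stops and answers `Yes` (the DS is untruthful) or `No`. Its query complexity is the number $T$ of steps.

The auditor knows the population distribution $\mu$, which has a log-concave density. Gaussians and uniform distributions on convex bodies are examples.

**Costs.** The *cost* of the answer at $x$ is $r(x)=\|x-e(x)\|$, for an agreed norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm. We call the norm *smooth with distortion $D\le\sqrt d$* if it has a gradient $n(v)$ at every $v\neq0$ and
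$$\|v\|\le|v|\le D\|v\|,\qquad \|n(v)-n(v')\|_*\le M\left(\frac{\|v-v'\|}{\|v\|}\right)^{a}\quad(v,v'\ne0).$$
Here $M\ge1$ and $a\in(0,1]$ are treated as constants.

The Euclidean norm, used in [1], has $D=1$. For $1<p<\infty$, a suitable multiple of the $\ell_p$ norm has $D=d^{|1/2-1/p|}$ and $a=\min(1,p-1)$, by the Hölder continuity of the Mazur map [2, Ch. 9].

**Definition 1 (Truthfulness and witnesses).** The answer at $x$ is *valid* if $h(e(x))\ne h(x)$. Fix a precision $\tau>0$. A *witness* is either an invalid answer or a pair $x,y$ with
$$h(y)\ne h(x)\quad\text{and}\quad\|x-y\|<r(x)-\tau .$$
The DS is *truthful* if no witness exists.

Some positive $\tau$ is needed because a closest point need not exist.

**Definition 2 (Score).** Fix a relative slack $\alpha\in(0,1]$ and an absolute slack $\zeta>0$. A point $x$ is *well served* with respect to a classifier $g$ if its answer is valid, $g(x)=h(x)$, and
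$$r(x)\le(1+\alpha)\|x-y\|+\zeta\qquad\text{for all }y\in\mathbb R^d\text{ with }g(y)\ne g(x).$$
The score is $s(h,e)=\inf_g\,\mu\{x: x\text{ is not well served with respect to }g\}$.

Taking $g=h$ gives the fraction of people whose counterfactual is invalid or too expensive. The infimum lets the DS disregard parts of the model that carry little mass, and it is charged for that mass. Theorem 2 shows that no audit is possible without this allowance.

**Definition 3 ($(\epsilon,\delta)$-auditor, after [1]).** An $(\epsilon,\delta)$-auditor satisfies two conditions for all $h$ and $e$.

1. *Soundness:* if $s(h,e)>\epsilon$, it answers `Yes` with probability at least $1-\delta$.
2. *Completeness:* if the DS is truthful, it answers `No` with probability $1$.

## 3 Auditing Closeness

**A Simple Baseline: Sampling in the Ball.** The scheme suggested in [1] samples from the ball of radius $r(x)$ around $x$ and looks for the opposite label. Suppose the norm is Euclidean, $h$ is linear, and the DS doubles every cost. The offending cap lies in a ball of radius $\frac{\sqrt3}{2}r(x)$. A uniform sample therefore finds it with probability at most $(3/4)^{d/2}$.

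### 3.1 Cross-Examination

Our auditor `AlgCF` repeats the following round.

1. Draw two similar members of the population, at a random scale of similarity.
2. Join them by a random arc.
3. Bisect the arc, always keeping the half on which the reported cost, signed by the label, changes more.
4. Compare all the answers received and report any witness among them.

The round also queries a few points at a very small distance from each other. The full algorithm is in §A.1.

**Theorem 1.** *Let the norm be smooth with distortion $D$, and let $\mu$ have a log-concave density. Let $\epsilon,\delta\in(0,1)$, choose $B\ge\zeta$ with $\mu\{\|x\|>B\}\le\epsilon/2$, and put $L=\log\frac{2dB}{\epsilon\alpha\zeta}$. For a precision $\tau\ge B\exp(-O(L))$, `AlgCF` is an $(\epsilon,\delta)$-auditor with*
$$T=O\!\left(\frac{D}{\epsilon\alpha}\,L^{9/2}\log\frac2\delta\right)$$
*queries. Whenever it answers `Yes`, it outputs a witness.*

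No measure of the model's complexity appears in the bound. For Euclidean costs, the dimension, the scale of the data and the absolute slack enter only through $L$. For fixed $\alpha$, the bound then matches the random testing baseline of [1] up to logarithms. The proof is in §A.6.

### 3.2 Lower Bounds

Call an auditor *cost-only* if it receives $h(x)$ and $r(x)$, but not $e(x)$, and is promised that all answers are valid.

**Theorem 2.** *Let the norm be Euclidean, $\mu=N(0,I_d)$, $d\ge2$, $\epsilon,\delta\le1/3$, $\zeta\le\alpha/10$ and $\tau>0$.*

1. *Every $(\epsilon,\delta)$-auditor needs $\Omega(1/\epsilon)$ queries.*
2. *Every cost-only $(\epsilon,\delta)$-auditor needs $\Omega(d)$ queries. If it may accuse a truthful DS with probability $1/3$, it still needs $\Omega(\min(d,\alpha^{-2}))$ queries.*
3. *If the score is defined with $g=h$ in place of the infimum, no $(\epsilon,\delta)$-auditor exists.*

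The first two parts hold already for linear classifiers. By the second part, Theorem 1 cannot be obtained by testing any property of the reported distances alone. The proof is in §A.7.

**Table 1: Query complexity of auditing closeness.**

| Auditor | Cost | Query complexity |
|---|---|---|
| Uniform sampling in the ball | $\ell_2$ | $\exp(\Omega(d))$ |
| Any cost-only auditor | $\ell_2$ | $\Omega(d)$ |
| Any auditor | $\ell_2$ | $\Omega(1/\epsilon)$ |
| `AlgCF` | $\ell_2$ | $\tilde O(1/(\epsilon\alpha))$ |
| `AlgCF` | $\ell_p$, $1<p<\infty$ | $\tilde O(d^{\lvert 1/2-1/p\rvert}/(\epsilon\alpha))$ |

## 4 Soundness through connections with Optimal Transport

Why should a few local comparisons certify a global optimum? The argument has three steps.

*Bisection finds contradictions.* A counterfactual commits the DS to a gradient of the cost, since neighbours of $x$ can also use $e(x)$. This gradient has length at most one. It depends on the position along our arc and cannot depend on the arc's random velocity, so the two are nearly orthogonal. A consistent DS can therefore change the cost only slowly along the arc. If the endpoints have very different costs, bisection ends at a witness.

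*Few contradictions give a smooth function.* The DS may answer arbitrarily on a small set, and even a set of measure zero can hide a large jump. We average the reported costs over finer and finer scales, each time clipping them to a window around the previous average. The clipping bounds the gradient *everywhere* by a polylogarithm. A rare failure then has an effect proportional to its probability, which gives the linear dependence on $1/\epsilon$.

**Theorem 3.** *Rescale so that $B=1$. Let $q$ be the probability that one round of `AlgCF` finds a witness. Let $\beta$ and $J=O(L)$ be the parameters of §A.1. There is a $C^1$ function $\Phi$ with bounded gradient such that:*

*(a) outside a set of mass $O(J(q+\beta))$, the answer at $x$ is valid and $|\Phi(x)-h(x)\min(r(x),6)|\le\zeta/4$;*

*(b) $\int(\|\nabla\Phi\|_*-1)_+\,d\mu=O(DJ^{5/2}(q+\beta))$.*

*The implied constants are absolute.*

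*From gradients to distances.* A bound on the gradient at most points must now be turned into a bound for all pairs outside a small set. The danger is that many offending pairs might be joined by segments through one small region. Optimal transport re-pairs them so that the segments are spread out.

**Theorem 4.** *Let $\mu$ have a log-concave density. Let $\Phi$ be $C^1$ with bounded gradient, and suppose $\int(\|\nabla\Phi\|_*-1)_+\,d\mu\le I$ with $I>0$. For every $\ell>0$ there is a set $\Omega_\ell$ with $\mu(\Omega_\ell)\le16I/\alpha$ such that*
$$|\Phi(x)-\Phi(y)|\le\|x-y\|+\alpha\ell/2\qquad\text{for all }x,y\notin\Omega_\ell\text{ with }\|x-y\|\le\ell .$$

The proofs are in §A.4 and §A.5.

## 5 Auditing Robustness

Verified explanations can in turn be used to audit the model. Let $\mathrm{rob}_t(h)$ be the mass of points $x$ such that $h$ is constant on the open ball of radius $t$ around $x$.

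**Corollary 5.** *In the setting of Theorem 1, fix $t>0$. With $O(\epsilon^{-2}\log(2/\delta))$ additional queries, the auditor outputs either a witness or a number $\hat p$, with the following guarantees.*

1. *For every DS, with probability at least $1-2\delta$, either a witness is output or some classifier $g$ with $\mu\{g\ne h\}\le2\epsilon$ has $\mathrm{rob}_t(g)\ge\hat p-3\epsilon$.*
2. *For a truthful DS no witness is output, and $\hat p\ge\mathrm{rob}_{(1+\alpha)t+\zeta}(h)-\epsilon$ with probability at least $1-\delta$.*

A DS can thus demonstrate that its model is close to a robust one, and false explanations do not help it do so. The proof is in §A.8.

## 6 Discussion

**What is assumed of the DS.** Labels are correct and the explainer is a fixed function, such as a deployed service. The theorem does not cover a DS that changes its explainer in response to earlier queries.

**Precision.** A witness may improve on the reported cost by little more than $\tau$, which is inverse polynomial. To be sure of passing, the DS must compute counterfactuals to this precision. Solvers based on binary search, such as [3], need a number of calls logarithmic in $1/\tau$. A heuristic explainer may be caught even when its score is small, though only with a real witness.

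**The population.** If the true population has density at most $\Lambda$ times that of $\mu$, its score is at most $\Lambda$ times the score under $\mu$. Theorem 1 then applies with $\epsilon/\Lambda$. We count only queries. For Gaussian $\mu$ the arcs are explicit ellipses and the auditor is also computationally efficient.

## 7 Related Work

The framework and the problem of verifying closeness are from [1]. To our knowledge, no earlier auditor for this problem handles arbitrary models with a number of queries subexponential in $d$.

**Auditing Explanations.** Dasgupta, Frost and Moshkovitz [4] read a counterfactual as a rule that labels a ball, and evaluate such rules on samples. Bhattacharjee and von Luxburg [5] prove that auditing local explanations from i.i.d. data needs a sample size roughly inverse to the mass of the explained regions. This can be exponential in $d$. Our auditor chooses its queries and certifies a different quantity, so the results are compatible.

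**Finding Counterfactuals.** An auditor could try to compute the counterfactual itself. With labels alone this can take exponentially many queries, even when one class is convex [6]. Blanc, Koch, Lange and Tan [7] give a query-optimal algorithm for monotone Boolean models. Its complexity is exponential in the distance to the counterfactual.

**Property Testing.** Checking a program against its own answers goes back to [8], and checking by binary search to [9]. Signed distance functions are Lipschitz, a property whose testing was initiated in [10]. On the grid $[n]^d$ this needs $\Omega(d\log n)$ value queries [11]. Theorem 2(2) gives a similar barrier in our setting, which the counterfactual points remove.

**Techniques.** Rotating two Gaussian vectors is the idea of Maurey and Pisier [12]. We transfer it to log-concave measures with Caffarelli's theorem [13]. Shrinking clipping windows appear in private mean estimation [14].

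Theorem 4 is assembled from standard tools: Kantorovich duality and McCann's interpolation [15], used as in bounds on transport densities [16]. A qualitative relative in fixed dimension is Müller's truncation theorem [17]. Optimal transport was connected to robustness in [18]. The main new steps are the auditor and Theorem 3.

## 8 Conclusions and Future Work

On log-concave populations, the closeness of counterfactual explanations can be audited for every model, without trusting their provider. For Euclidean costs and fixed slack, the query complexity is $1/\epsilon$ up to logarithms.

We do not know whether the factors $D$, $1/\alpha$ and $\log d$ are necessary. Other open cases are the non-smooth costs $\ell_1$ and $\ell_\infty$, populations known only through samples, and a DS that adapts during the audit.

## A Appendix

### A.1 The Auditor

**Parameters.** Rescale space so that $B=1$; then $\zeta\le1$. Let $c_0>0$ be a sufficiently small constant depending only on $a$ and $M$. Set
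$$\beta=c_0\Big(\frac{\epsilon\alpha\zeta}{d}\Big)^2,\qquad \kappa=\frac\zeta8,\qquad b=\beta^{1+3/a},\qquad J=\Big\lceil\log_2\frac{2}{\beta b}\Big\rceil,$$
$$\sigma_j=2^{-j},\qquad \sigma=\sigma_J,\qquad \tau=\beta\sigma^2 .$$
Thus $2d\beta\le1$, $6\beta\le\kappa$, $b\le\beta^4$ and $\sigma\le\beta b/2$.

For a standard normal variable $\mathsf g$, define $K$ by $\Pr[|\mathsf g|>K]=\beta/(2^J+1)$, and put $H=10K$. Then $1\le K=O(\sqrt J)$. Cauchy–Schwarz gives
$$\mathbb E\big[\mathsf g^2\,\mathbf 1\{|\mathsf g|>K\}\big]\le\beta^2. \tag{1}$$
In §A.2–A.5 all implied constants are absolute.

**Signed cost.** Let $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(t-\kappa)_+/\kappa\}$. The function $\varphi$ is nondecreasing and $1$-Lipschitz, vanishes on $[0,\kappa]$, and satisfies $0\le t-\varphi(t)\le3\kappa/2$. Put $\Psi(v)=\varphi(\|v\|)$ and
$$w(x)=\varphi(\min(r(x),6)),\qquad f(x)=h(x)w(x),\qquad u(x)=\begin{cases}\nabla\Psi(x-e(x))&r(x)<6,\\0&r(x)\ge6.\end{cases}$$
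Then $|f|\le6$ and $|u|\le\|u\|_*\le1$.

**Arcs.** Let $\tilde\mu=\mu*N(0,\beta^4I)$. It has a smooth, positive, log-concave density. Define the probability measure
$$\nu_{j,y}(dx)\propto\exp\big(-|x-y|^2/2\sigma_j^2\big)\,\tilde\mu(dx).$$
This is the law of a sample of $\tilde\mu$, given that adding $N(0,\sigma_j^2I)$ noise to it produced $y$.

Caffarelli's theorem [13] states that a probability measure with a log-concave density relative to $N(0,I)$ is the image of $N(0,I)$ under a $1$-Lipschitz map, namely the Brenier map. After scaling, $\nu_{j,y}$ is the image of $N(0,I)$ under a map $G=G_{j,y}$ that is $\sigma_j$-Lipschitz for $|\cdot|$. By the Gaussian Poincaré inequality, $\nu_{j,y}$ has variance at most $\sigma_j^2$ in every unit direction.

Let $\bar G(z)=\mathbb E\,G(z+\xi/\sqrt d)$ with $\xi\sim N(0,I)$. This map is smooth and $\sigma_j$-Lipschitz, and
$$|\bar G-G|\le\sigma_j,\qquad |\nabla^2\bar G(z)[v,v]|\le\sigma_j\sqrt d\,|v|^2. \tag{2}$$
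The second bound follows from $\nabla^2\bar G(z)[v,v]=\sqrt d\;\mathbb E[\langle\xi,v\rangle\,\nabla G(z+\xi/\sqrt d)v]$.

**The algorithm.** To *examine* $x$ means to query $x$ and $e(x)$. Two points $x,x'$ *conflict* if one of their answers is invalid, or if one of the pairs
$$(x,x'),\quad(x,e(x')),\quad(x',x),\quad(x',e(x))$$
is a witness. Examining both points reveals whether they conflict.

> **Algorithm 1: one round of `AlgCF`**
>
> 1. Independently draw $X\sim\mu$, vectors $\xi,Z,Z',z,z'\sim N(0,I)$, and $j$ uniform in $\{0,\dots,J\}$.
> 2. Put $\tilde X=X+\beta^2\xi$. Examine $X$, $\tilde X$ and $\tilde X+\sigma Z$.
> 3. Put $Y=\tilde X+\sigma_jZ'$ and $G=G_{j,Y}$. Examine $G(z)$ and $G(z')$.
> 4. Put $\gamma(\theta)=\bar G(z\cos\theta+z'\sin\theta)$. Examine $\gamma(0)$ and $\gamma(\pi/2)$.
> 5. Starting from $[0,\pi/2]$, repeat $J$ times: examine $\gamma$ at the midpoint, and keep a half on which the absolute increment of $f\circ\gamma$ is largest.
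> 6. If two examined points conflict, return `Yes` and the witness.

A round makes at most $2J+14$ queries. `AlgCF` runs $O\big(\frac{DJ^{7/2}}{\epsilon\alpha}\log\frac2\delta\big)$ independent rounds and returns `No` if none finds a witness.

Let $q_j$ be the probability that a round finds a witness, given $j$. Then $\sum_jq_j=(J+1)q$.

### A.2 Answers that do not Conflict

**Lemma 1.** *Suppose $x,x'$ do not conflict, and let $\Delta=x'-x$.*

*(a) $|f(x')-f(x)|\le2\|\Delta\|+2\tau$.*

*(b) If $\|\Delta\|\le b$, then $f(x')-f(x)=h(x)\,(w(x')-w(x))$. Moreover, with $\eta=\beta^2\|\Delta\|+\tau$,*
$$\langle u(x'),\Delta\rangle-\eta\le w(x')-w(x)\le\langle u(x),\Delta\rangle+\eta .$$

*Proof.* First suppose the labels differ. Then $r(x),r(x')\le\|\Delta\|+\tau$, which gives (a). If $\|\Delta\|\le b$, both costs are at most $\kappa$. So $w$ and $u$ vanish at both points, which gives (b).

Now suppose the labels agree. Then $e(x)$ has the label opposite to $x'$, so
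$$r(x')\le\|x'-e(x)\|+\tau\le r(x)+\|\Delta\|+\tau. \tag{3}$$
Together with the symmetric inequality, this gives (a).

For (b), we first claim that $\|v-v'\|\le b$ implies $\|\nabla\Psi(v)-\nabla\Psi(v')\|_*\le\beta^2$. If both vectors have norm at most $\kappa$, both gradients vanish. Otherwise say $\|v\|>\kappa$. Since $\nabla\Psi(v)=\varphi'(\|v\|)n(v)$, the difference is at most
$$b/\kappa+M(b/\kappa)^a\le(1+M)\beta^3\le\beta^2 .$$

If $r(x)<6$, then (3) and the claim give
$$w(x')\le\Psi(x'-e(x))+\tau\le w(x)+\langle u(x),\Delta\rangle+\eta .$$
If $r(x)\ge6$, the resulting bound still holds, because $w(x')\le\varphi(6)=w(x)$ and $u(x)=0$. Exchanging $x$ and $x'$ gives the lower bound. ∎

### A.3 Bisection Finds a Witness

**Lemma 2.** *In a round with scale $j$,*
$$\Pr\big[\,|f(G(z))-f(G(z'))|>H\sigma_j\,\big]\le q_j+2\beta .$$

*Proof.* Write $z_\theta=z\cos\theta+z'\sin\theta$ and $z'_\theta=-z\sin\theta+z'\cos\theta$. For fixed $\theta$ these are independent standard Gaussians, and $\gamma'(\theta)=\nabla\bar G(z_\theta)z'_\theta$.

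Condition on $Y$ and $z_\theta$. This fixes $\gamma(\theta)$ and hence $u(\gamma(\theta))$. So $\langle u(\gamma(\theta)),\gamma'(\theta)\rangle$ is a centred Gaussian with variance at most $\sigma_j^2$.

Let $\theta_*=\pi\sigma/2\le\beta b$. By a union bound and Markov's inequality, with probability at least $1-2\beta$ both of the following hold:
$$|\langle u(\gamma(k\theta_*)),\gamma'(k\theta_*)\rangle|\le K\sigma_j\quad(k=0,\dots,2^J),\qquad |z|^2+|z'|^2\le\beta^{-2}.$$
Assume this, and assume that the round finds no witness. It suffices to show that $|f(G(z))-f(G(z'))|\le H\sigma_j$.

Along the arc, $|\gamma'|\le\sigma_j/\beta$. By (2),
$$|\gamma''|\le\sigma_j\sqrt d/\beta^2+\sigma_j/\beta\le\sigma_j/\beta^3 .$$
The final interval of the bisection is $[k\theta_*,(k+1)\theta_*]$ for some $k$. Let $x,x'$ be the images of its endpoints under $\gamma$, and let $\Delta=x'-x$. Then $\|\Delta\|\le\sigma_j\theta_*/\beta\le b$.

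By Taylor's theorem, $\Delta$ is within Euclidean distance $\beta\sigma_j\theta_*$ of $\theta_*\gamma'$, where $\gamma'$ is evaluated at either endpoint. The error term of Lemma 1(b) satisfies $\eta\le2\beta\sigma_j\theta_*$. Hence
$$|f(x')-f(x)|\le(K+3\beta)\sigma_j\theta_*\le2K\sigma_j\theta_* .$$
Each bisection step keeps at least half of the absolute increment. Therefore
$$|f(\gamma(\pi/2))-f(\gamma(0))|\le2^J\cdot2K\sigma_j\theta_*=\pi K\sigma_j .$$
By (2) and Lemma 1(a), replacing $\bar G$ by $G$ changes $f$ by at most $2\sigma_j+2\tau$ at each end. The total is at most $(\pi K+5)\sigma_j\le H\sigma_j$. ∎

### A.4 Proof of Theorem 3

**Step 1: construction.** Fix a $C^1$ function $\chi:\mathbb R\to[-6,6]$ with $0\le\chi'\le1$ and $\chi(s)=s$ on $[-5,5]$. Put
$$\mathrm{clip}_j(s;t)=t+H\sigma_j\,\chi\Big(\frac{s-t}{H\sigma_j}\Big).$$
This value is always within $6H\sigma_j$ of $t$, and its derivative in $t$ lies in $[0,1]$. When $|s-t|\le5H\sigma_j$, the value equals $s$ and the derivative in $t$ is zero.

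Draw independent standard Gaussians $\xi,Z_0,\dots,Z_J$, which we call the *noise*. For $x\in\mathbb R^d$ write $\tilde x=x+\beta^2\xi$. Define $F_{-1}=0$ and
$$F_j(x)=\int\mathrm{clip}_j\big(f(v);F_{j-1}(x)\big)\,\nu_{j,\,\tilde x+\sigma_jZ_j}(dv)\qquad(0\le j\le J),$$
$$\Phi(x)=\mathbb E_Z\,\mathrm{clip}_J\big(f(\tilde x+\sigma Z);F_J(x)\big),\qquad Z\sim N(0,I).$$
For fixed noise these functions are $C^1$, by dominated convergence.

For bounded $\psi$ we have $\nabla_y\int\psi\,d\nu_{j,y}=\sigma_j^{-2}\,\mathrm{Cov}_{\nu_{j,y}}(\psi(v),v)$. The integrand of $F_j$ has standard deviation at most $6H\sigma_j$, and $v$ has variance at most $\sigma_j^2$ in every unit direction. Hence $|\nabla F_j|\le6H+|\nabla F_{j-1}|$, and
$$|\nabla F_J|\le6H(J+1)\quad\text{everywhere}. \tag{4}$$
Write $\hat f(v)=\mathrm{clip}_J(f(v);F_J(x))$. Differentiating $\Phi$ gives
$$\nabla\Phi(x)=\sigma^{-1}\,\mathbb E_Z\big[\hat f(\tilde x+\sigma Z)\,Z\big]+\lambda(x)\nabla F_J(x), \tag{5}$$
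where
$$0\le\lambda(x)\le\Pr_Z\big[\,|f(\tilde x+\sigma Z)-F_J(x)|>5H\sigma\,\big].$$
The first term of (5) has length at most $6H$, so $\nabla\Phi$ is bounded.

**Step 2: a good event.** Draw $X\sim\mu$ and $Z\sim N(0,I)$, independently of each other and of the noise. Put
$$\tilde X=X+\beta^2\xi,\qquad \tilde X'=\tilde X+\sigma Z,\qquad Y_j=\tilde X+\sigma_jZ_j,$$
$$A=\langle u(\tilde X),Z\rangle,\qquad A'=\langle u(\tilde X'),Z\rangle .$$
Given $X$ and the noise, $A$ is a centred Gaussian with variance at most $1$.

Given $X$ and $Z$, the points $\tilde X$ and $\tilde X'$ are Gaussian with covariance $\beta^4I$, and their means differ by $\sigma Z$. So the laws of $(\tilde X,Z)$ and $(\tilde X',Z)$ differ in total variation by at most $\sigma\,\mathbb E|Z|/\beta^2\le\beta$. In particular,
$$d_{TV}(A,A')\le\beta. \tag{6}$$

Let $\mathcal G$ be the event that all of the following hold.

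- **(G1)** For every $j$, $\ \nu_{j,Y_j}\{v:|f(v)-f(\tilde X)|>H\sigma_j\}\le1/10$.
- **(G2)** Neither the pair $X,\tilde X$ nor the pair $\tilde X,\tilde X'$ conflicts.
- **(G3)** $|\xi|,|Z|\le1/\beta$ and $|A|,|A'|\le K$.

Given $Y_j$, the point $\tilde X$ has law $\nu_{j,Y_j}$. So $\tilde X$ and a fresh sample from $\nu_{j,Y_j}$ have the same joint law as $G(z)$ and $G(z')$ in Lemma 2. By Markov's inequality, (G1) fails with probability at most $10\sum_j(q_j+2\beta)$.

Condition (G2) fails with probability at most $q$, by line 2 of the algorithm. Condition (G3) fails with probability at most $5\beta$, using (6). Hence
$$P:=\Pr[\mathcal G^c]=O(J(q+\beta)). \tag{7}$$

**Step 3: values.** We claim that on $\mathcal G$,
$$|F_j(X)-f(\tilde X)|\le2H\sigma_j\qquad(-1\le j\le J). \tag{8}$$
For $j=-1$ this holds because $|f|\le6\le4H$.

Suppose it holds for $j-1$, so that $F_{j-1}(X)$ is within $4H\sigma_j$ of $f(\tilde X)$. A value $f(v)$ within $H\sigma_j$ of $f(\tilde X)$ is unchanged by clipping. Every other value is clipped to within $10H\sigma_j$ of $f(\tilde X)$, and by (G1) such $v$ have mass at most $1/10$. Averaging proves (8).

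On $\mathcal G$ we also have $\|X-\tilde X\|\le\beta$. By the definition of $\Phi$, (8) and Lemma 1(a),
$$|\Phi(X)-f(X)|\le6H\sigma+2H\sigma+2\beta+2\tau\le\kappa/2 .$$
Since $0\le t-\varphi(t)\le3\kappa/2$, we conclude that on $\mathcal G$ the answer at $X$ is valid and
$$|\Phi(X)-h(X)\min(r(X),6)|\le2\kappa=\zeta/4. \tag{9}$$

**Step 4: gradients.** With $\hat f$ taken at $x=X$, define
$$\Xi=\frac{\hat f(\tilde X')-\hat f(\tilde X)}{\sigma}-h(\tilde X)A .$$
We always have $|\Xi|\le12H+|A|$. Since $\mathbb E_Z[Z]=0$ and $\mathbb E_Z[AZ]=u(\tilde X)$, equation (5) becomes
$$\nabla\Phi(X)=h(\tilde X)u(\tilde X)+\mathbb E_Z[\Xi Z]+\lambda(X)\nabla F_J(X). \tag{10}$$

On $\mathcal G$, Lemma 1(b) applies with $\Delta=\sigma Z$ and $\eta\le2\beta\sigma$. It gives
$$A'-2\beta\le\frac{w(\tilde X')-w(\tilde X)}{\sigma}\le A+2\beta. \tag{11}$$
In particular $|f(\tilde X')-f(\tilde X)|\le H\sigma$. By (8), both values lie within $3H\sigma$ of $F_J(X)$, so neither is changed by clipping. This has two consequences. First,
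$$\mathbb E\,\lambda(X)\le P. \tag{12}$$
Second, (11) gives $|\Xi|\le A-A'+6\beta$ on $\mathcal G$.

Let $[\cdot]$ denote truncation to $[-K,K]$. By (G3) and (6),
$$\mathbb E\big[(A-A')\mathbf 1_{\mathcal G}\big]\le\mathbb E\big([A]-[A']\big)+2KP\le2K(\beta+P).$$
By (1), $\mathbb E[|\Xi|\mathbf 1_{\mathcal G^c}]\le(12H+K)P+\beta^2$. Therefore
$$\mathbb E|\Xi|=O(K(P+\beta)). \tag{13}$$

Now fix $X$ and the noise, and let $v$ be a Euclidean unit vector. Split according to whether $|\langle v,Z\rangle|\le K$. On the remaining part use Cauchy–Schwarz and (1). This gives
$$\mathbb E_Z\big[\Xi\langle v,Z\rangle\big]\le K\,\mathbb E_Z|\Xi|+(12H+1)\beta .$$
The right side does not depend on $v$, so it also bounds $|\mathbb E_Z[\Xi Z]|$.

In (10), the first term has dual norm at most $1$. For the other two terms use $\|\cdot\|_*\le D|\cdot|$. Together with (4), (7), (12) and (13), this yields
$$\mathbb E\big(\|\nabla\Phi(X)\|_*-1\big)_+=O\big(D(K^2+KJ)(P+\beta)\big)=O\big(DJ^{5/2}(q+\beta)\big). \tag{14}$$

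**Step 5: fixing the noise.** By Markov's inequality, there is a value of the noise for which the conditional versions of (7) and (14) both hold, with bounds multiplied by $3$. For this value, (9) gives part (a) and (14) gives part (b). ∎

### A.5 Proof of Theorem 4

We use the following facts from [19, Theorems 6.2.4 and 6.2.7, Lemma 5.5.3].

Let $c\ge0$ be even, strictly convex, superlinear, of polynomial growth and $C^1$ on $\mathbb R^d$. Suppose it is $C^2$ with positive definite Hessian away from $0$. Consider two absolutely continuous measures of equal finite mass, with all moments finite.

- The optimal plan for the cost $c(x-y)$ is induced by a map $S$.
- Almost everywhere, $S$ has an approximate differential that is diagonalizable with nonnegative eigenvalues.
- The change of variables formula holds for essentially injective, approximately differentiable maps. The image measure is absolutely continuous exactly when the Jacobian is nonzero almost everywhere.

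The next lemma is McCann's argument [15].

**Lemma 3.** *Let $\pi$ be an optimal plan for such a cost, with both marginals at most $\mu$. For $t\in(0,1)$, the image of $\pi$ under $(x,y)\mapsto(1-t)x+ty$ is at most $\mu$.*

*Proof.* Let $S$ induce $\pi$. It is essentially injective, since the reversed plan is also induced by a map.

The map $S_t=(1-t)\,\mathrm{id}+tS$ is essentially injective too. Suppose two pairs $(x,y),(x',y')$ in the support of $\pi$ have the same interpolant, and put $v=x-y$ and $v'=x'-y'$. Then
$$x-y'=tv+(1-t)v',\qquad x'-y=tv'+(1-t)v .$$
By strict convexity, exchanging partners lowers the cost unless $v=v'$. The support of an optimal plan admits no such improvement. So $v=v'$, and hence $x=x'$.

Let $\lambda_i\ge0$ be the eigenvalues of $\nabla S(x)$. Then
$$\det\nabla S_t=\prod_i(1-t+t\lambda_i)\ge(\det\nabla S)^t .$$
Let $\rho$ be the density of $\mu$, let $\rho_0,\rho_1$ be those of the marginals, and let $\rho_t$ be that of the interpolant. Changing variables and using log-concavity, for $\rho_0$-almost every $x$,
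$$\rho_t(S_tx)=\frac{\rho_0(x)}{\det\nabla S_t(x)}\le\rho_0(x)^{1-t}\rho_1(Sx)^t\le\rho(x)^{1-t}\rho(Sx)^t\le\rho(S_tx).\qquad∎$$

*Proof of Theorem 4.* Let $\Lambda\ge1$ bound $\|\nabla\Phi\|_*$, and let $k$ be a large integer. Below, $o(1)$ refers to $k\to\infty$.

Choose a norm $N$ with $\|\cdot\|\le N\le(1+1/k)\|\cdot\|$, such that $N^2$ is smooth with positive definite Hessian away from $0$. Such norms are dense among all norms. Define
$$c(v)=3\ell\big(t^{1+1/k}+\Lambda t^k\big),\qquad t=\frac{N(v)}{3\ell}.$$
This cost has the properties listed above. It also satisfies:

- **(i)** If $N(v)\ge3\ell$, then $c(v)\ge\Lambda\|v\|$.
- **(ii)** If $N(v)\le3\ell$, then $c(v)\ge\|v\|-3\ell/k$.
- **(iii)** If $\|v\|\le\ell$, then $c(v)\le\|v\|+\ell/k+3\ell\Lambda(2/3)^k$.

Let $W(x,y)=\big(\Phi(x)-\Phi(y)-c(x-y)\big)_+$. It is continuous. By (i) it vanishes unless $N(x-y)<3\ell$, so it is also bounded.

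Let $\pi$ maximize $\int W\,d\pi$ among couplings of $\mu$ with itself, and let $\pi'$ be its restriction to $\{W>0\}$. We claim that $\pi'$ is optimal for $c$ between its marginals. Indeed, if $\pi''$ had the same marginals and smaller cost, then $\pi-\pi'+\pi''$ would give a larger integral of $W$.

Using (ii), integration along segments and Lemma 3,
$$\begin{aligned}\int W\,d\pi&\le\int\big(\Phi(x)-\Phi(y)-\|x-y\|\big)\,d\pi'+o(1)\\&\le3\ell\int_0^1\!\!\int\big(\|\nabla\Phi((1-t)x+ty)\|_*-1\big)_+\,d\pi'\,dt+o(1)\\&\le3\ell I+o(1).\end{aligned}$$

By Kantorovich duality [19, Theorem 6.1.1], there are bounded continuous $\psi_0,\psi_1$ with
$$\psi_0(x)+\psi_1(y)\ge W(x,y)\ \text{ for all }x,y,\qquad\int(\psi_0+\psi_1)\,d\mu\le3\ell I+o(1).$$
Since $W\ge0$, we have $\inf\psi_0+\inf\psi_1\ge0$. After moving a constant from one function to the other, both are nonnegative.

Put $\Omega_\ell=\{\psi_0+\psi_1>\alpha\ell/5\}$. For large $k$, Markov's inequality gives $\mu(\Omega_\ell)\le16I/\alpha$. For $x,y\notin\Omega_\ell$ with $\|x-y\|\le\ell$, property (iii) gives, again for large $k$,
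$$\Phi(x)-\Phi(y)\le c(x-y)+2\alpha\ell/5\le\|x-y\|+\alpha\ell/2 .$$
Exchanging $x$ and $y$ finishes the proof. ∎

### A.6 Proof of Theorem 1

The auditor says `Yes` only when it holds a witness, so completeness is immediate. We prove soundness by bounding the score in terms of $q$.

Take $\Phi$ from Theorem 3. Apply Theorem 4 with $\ell=2,1,\frac12,\dots$, stopping at the first $\ell\le\zeta$. This uses at most $J$ scales.

Let $\Gamma$ be the ball $\{\|x\|\le1\}$ with all the sets $\Omega_\ell$ and the exceptional set of Theorem 3(a) removed. For an absolute constant $C$,
$$\mu(\Gamma^c)\le\frac\epsilon2+\frac{CDJ^{7/2}}{\alpha}(q+\beta). \tag{15}$$

For $x,y\in\Gamma$, use the smallest of our scales with $\ell\ge\|x-y\|$. Either $\ell\le2\|x-y\|$ or $\ell\le\zeta$. In both cases
$$|\Phi(x)-\Phi(y)|\le(1+\alpha)\|x-y\|+\zeta/2 .$$
If $h(x)\ne h(y)$, Theorem 3(a) then gives
$$\min(r(x),6)+\min(r(y),6)\le(1+\alpha)\|x-y\|+\zeta\le5 .$$
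So neither cap is active, and
$$r(x)+r(y)\le(1+\alpha)\|x-y\|+\zeta\qquad\text{for all }x,y\in\Gamma\text{ with }h(x)\ne h(y). \tag{16}$$

Around each $x\in\Gamma$ take the open ball of radius $(r(x)-\zeta)_+/(1+\alpha)$. Let $U_+$ and $U_-$ be the unions of the balls whose centres have label $+1$ and $-1$. By (16), these open sets are disjoint, and neither contains a point of $\Gamma$ with the other label.

Define $g=\pm1$ on $U_\pm$ and $g=h$ elsewhere. Every $x\in\Gamma$ has a valid answer and satisfies $g(x)=h(x)$. Any $y$ with $g(y)\ne g(x)$ lies outside the ball around $x$. Thus every point of $\Gamma$ is well served, and $s(h,e)\le\mu(\Gamma^c)$.

Finally, $D\beta/\alpha\le\sqrt{c_0}\,\epsilon\sqrt\beta$, and $J^{7/2}\sqrt\beta$ is bounded in terms of $a$ alone. For small $c_0$, the contribution of $\beta$ to (15) is therefore at most $\epsilon/4$. Hence $s(h,e)>\epsilon$ implies
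$$q\ge\frac{\epsilon\alpha}{4CDJ^{7/2}} .$$
The stated number of rounds finds a witness with probability at least $1-\delta$. Each round makes $O(J)$ queries, and $J=O(L)$. ∎

### A.7 Proof of Theorem 2

For a unit vector $v$ and $\lambda\ge1$, let
$$h_v(x)=\mathrm{sign}\langle v,x\rangle,\qquad e_{v,\lambda}(x)=x-\big(\lambda\langle v,x\rangle+\tau h_v(x)\big)v,$$
with $\mathrm{sign}(0)=1$. All answers are valid and have cost $\lambda|\langle v,x\rangle|+\tau$. For $\lambda=1$ the DS is truthful.

Suppose $\lambda\ge1+2\alpha$. Let $x$ satisfy $|\langle v,x\rangle|>1/10$, and let $\bar x$ be its reflection in $v^\perp$. Since $\zeta\le\alpha/10$,
$$r(x)=r(\bar x)>(1+\alpha)|\langle v,x\rangle|+\zeta .$$
If both points were well served by some $g$, their midpoint would need to have both labels under $g$. So at least one is not well served. Reflection preserves $\mu$, and therefore
$$s(h_v,e_{v,\lambda})\ge\tfrac12\Pr[|\mathsf g|>1/10]>0.45 . \tag{17}$$

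**Part 1.** Let $v$ be the first basis vector and let $F$ be the standard normal distribution function. Draw $\theta$ uniformly from $[0,1]$. The DS uses $e_{v,3}$ on the set
$$\{x:(F(x_2)-\theta)\bmod1<3\epsilon\}$$
and uses $e_{v,1}$ elsewhere. The reflection argument, applied inside this set, gives a score above $0.45\cdot3\epsilon>\epsilon$.

Run the auditor against the truthful DS. Each of its queries lies in the random set with probability $3\epsilon$. Unless some query does, the two runs are identical. Hence $3\epsilon T\ge2/3$.

**Part 2.** Draw $v$ uniformly from the unit sphere, and assume $T<d$. The information received by a cost-only auditor is a function of $\lambda\langle v,x\rangle$, so we may give it this number. By linearity we may assume that it makes exactly $T$ orthonormal queries. By rotation invariance, its vector of answers is then distributed as $\lambda(v_1,\dots,v_T)$, independently of its coins.

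For $\lambda=1$ this vector has positive density on the open unit ball of $\mathbb R^T$. Perfect completeness forces the answer `No` for almost every choice of coins and almost every vector in that ball. For $\lambda=3$ the vector has a density, and by Markov's inequality it leaves the ball with probability at most $9T/d$. By (17) and soundness, $9T/d\ge2/3$.

Now allow the auditor to err on a truthful DS, and compare $\lambda=1$ with $\lambda=1+2\alpha$. For $T\le d-4$, the law of $\sqrt d\,(v_1,\dots,v_T)$ is within total variation $2(T+3)/(d-T-3)$ of $N(0,I_T)$ [20]. By Pinsker's inequality, $N(0,I_T)$ and $N(0,\lambda^2I_T)$ are within $O(\alpha\sqrt T)$ of each other. The auditor needs total variation at least $1/3$, so $T=\Omega(\min(d,\alpha^{-2}))$.

**Part 3.** Fix $v$ and draw $\theta\sim N(0,I)$. Let $h$ be $h_v$ with its labels flipped on the countable dense set $\theta+\mathbb Q^d$, and keep the explainer $e_{v,1}$.

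The finitely many queries made against the truthful pair $(h_v,e_{v,1})$ miss this set almost surely. So the auditor answers `No` on $(h,e_{v,1})$ as well. But almost every $x$ has points of the opposite label arbitrarily close to it. With $g=h$, the mass of points that are not well served is therefore at least $\Pr[|\mathsf g|>\zeta]>\epsilon$. This contradicts soundness. ∎

### A.8 Proof of Corollary 5

Run `AlgCF`. If it finds no witness, estimate
$$p=\mu\{x:r(x)\ge(1+\alpha)t+\zeta\}$$
from $O(\epsilon^{-2}\log(2/\delta))$ independent samples. By Hoeffding's inequality, the estimate $\hat p$ is within $\epsilon$ of $p$ with probability at least $1-\delta$.

If $s(h,e)>\epsilon$, a witness is found with probability at least $1-\delta$. Otherwise, for some $g$, all but $2\epsilon$ of the mass is well served. This $g$ agrees with $h$ at every well served point. If such a point also has $r(x)\ge(1+\alpha)t+\zeta$, then $g$ is constant on the open ball of radius $t$ around it. Hence $\mathrm{rob}_t(g)\ge p-2\epsilon$, which proves the first claim.

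For a truthful DS no witness exists. All answers are valid, so $r(x)$ is at least the distance from $x$ to the opposite class. Hence $p\ge\mathrm{rob}_{(1+\alpha)t+\zeta}(h)$, which proves the second claim. ∎
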